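\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{^{\top}}
\newcommand{\SR}{\mathcal{S}_R}
\newcommand{\SH}{\mathcal{S}_H}
\newcommand{\hSR}{\widehat{\mathcal{S}}_R}
\newcommand{\hSH}{\widehat{\mathcal{S}}_H}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{The Minimal Signal Strength for Heterogeneity Pursuit\\ in Mixture Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mixture of normal regressions, a predictor is a \textit{scaled source of heterogeneity} if the ratio of its coefficient to the error standard deviation varies across clusters. Li, Yu, Zhao, Yao, Aseltine and Chen showed that these predictors can be selected consistently at a fixed regular parameter, with a fixed number of predictors and a known number of clusters. We determine, up to constants, the signal strength needed for exact selection without these restrictions. With $n$ observations, $p$ Gaussian predictors of unknown covariance and at most $m\ge2$ clusters, it is
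\[
n^{-1/(4m-2)}+(\log p/n)^{1/4}.
\]
The clusters may be arbitrarily close or rare, and all $p\gg n$ predictors may have nonzero common effects. For fixed $m$, the threshold is attained in polynomial time. The same upper bound holds for a broad class of non-Gaussian designs when the relevant predictors are bounded in number and strong enough to be detected. In that setting unscaled heterogeneity can be found at level $n^{-1/4}$ for every $m$, so the dependence on $m$ is a cost of scaling. The lower bound rests on a pair of $m$-component normal mixtures, one with equal variances and one without, that share $4m-3$ moments.
\end{abstract}

\section{Introduction}

A finite mixture regression describes a population in which the response follows different linear models in different unobserved clusters. Two questions arise about each predictor: whether it affects the response at all, and whether its effect changes from cluster to cluster. The second question identifies the variables that distinguish the clusters, and is often the reason for fitting a mixture.

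\citet{li22} called this task heterogeneity pursuit. Since the clusters may have different error variances, they compared coefficients after division by the error standard deviations. Their main result, Theorem 2, states that an adaptively penalized likelihood has a local maximizer that is $\sqrt n$-consistent and recovers the pattern of common and cluster-specific effects. The dimension and the true parameter are fixed, the number of clusters is known, and the Fisher information is nonsingular. They left growing dimension as an open problem.

Genetic studies, one of their motivating applications, suggest going further than a sparse high-dimensional version of that theorem. Very many variants may have small common effects, disease subtypes may overlap, and the number of subtypes is rarely known. One would like to know how strong heterogeneity must be before it can be located under such conditions.

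In this work, we answer this question up to constant factors. For Gaussian designs and bounded parameters, the scaled sources of heterogeneity can be recovered uniformly when their strength exceeds a large multiple of
\begin{equation}\label{eq:rate}
\delta_{n,p}=n^{-1/(4m-2)}+\left(\frac{\log p}{n}\right)^{1/4},
\end{equation}
and no method can do so below a small multiple of it. Here $m$ is an upper bound on the number of clusters. The number of relevant predictors does not enter. The reason is that leaving out predictors with common scaled effects changes all the remaining scaled coefficients by one affine map, the same in every cluster. It therefore suffices to find a small set that contains the sources, which we do by forward selection. We also treat non-Gaussian designs, and give an explicitly defined estimator that has the uniform guarantee as well as both pointwise properties established by \citet{li22}.

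\section{Heterogeneity Pursuit without Sparsity or Separation}\label{sec:model}

\subsection{An Overview of the Model and Earlier Work}

We observe $n$ independent copies of $(y,x)\in\R\times\R^p$, $p\ge2$, where
\begin{equation}\label{eq:model}
y=a_J+x\trans b_J+\sigma_J\varepsilon,\qquad P(J=j)=\pi_j\ge0\quad(j=1,\ldots,m).
\end{equation}
The label $J$ is unobserved, $\varepsilon\sim N(0,1)$, and $J,x,\varepsilon$ are independent. The integer $m\ge2$ is fixed. Weights may vanish and components may coincide, so the true order is unknown. The scaled coefficients are $\phi_j=b_j/\sigma_j=(\phi_{1j},\ldots,\phi_{pj})\trans$. The intercepts $a_j$ are nuisance parameters.

Penalized selection in this model goes back to \citet{khalili07}. In high dimensions, \citet{stadler10} proved oracle inequalities under sparsity and an information condition, and \citet{wang23} analyzed a penalized EM algorithm for sparse models with a common variance. \citet{arpino23} studied computational limits for two sparse components. Recently, \citet{khalili26} obtained selection consistency with an overspecified order. Their dimension is fixed, and their strong identifiability condition excludes normal models with unknown intercepts and variances, such as \eqref{eq:model}. \citet{gan26} proposed stepwise tests for unscaled heterogeneous effects. Sparse differences between dense regressions have been studied for two labeled samples \citep{gao22} and for change points \citep{cho24}.

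For normal mixtures without covariates, \citet{kalai10} used sign changes to bound the number of moments needed for identification. The preprint \citet{cov26} shows that $4m-2$ moments are necessary and sufficient on the line. \citet{nguyen26} obtain separation-dependent minimax rates, with worst case $n^{-1/(4m-2)}$ for estimating the distribution of the component variances. The first exponent in \eqref{eq:rate} is thus known for that estimation problem. A lower bound for selection requires more, since one of the two indistinguishable models must be exactly homogeneous. To our knowledge, the signal threshold for heterogeneity pursuit was not known even for fixed $p$.

\subsection{Strength of a Source of Heterogeneity}

\begin{definition}
The relevance and the scaled heterogeneity of $x_k$ are
\[
r_k=\Big(\sum_j\pi_j\phi_{kj}^2\Big)^{1/2},\qquad
h_k=\min_{c\in\R}\Big\{\sum_j\pi_j(\phi_{kj}-c)^2\Big\}^{1/2}.
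\]
Its unscaled heterogeneity $h_k^{\rm raw}$ is defined like $h_k$, with $b_j$ in place of $\phi_j$.
\end{definition}

The sets $\SR=\{k:r_k>0\}$ and $\SH=\{k:h_k>0\}$ are the relevant predictors and the scaled sources of heterogeneity of \citet{li22}. Let $K\ge2$ be a known constant. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

\begin{condition}\label{c:bound}
For every $j$, $|a_j|\le K$, $\|b_j\|\le K$ and $K^{-1}\le\sigma_j\le K$.
\end{condition}

\begin{condition}\label{c:gauss}
$x\sim N(0,\Sigma)$, where $\Sigma$ is unknown and has eigenvalues in $[K^{-1},K]$.
\end{condition}

Let $\Theta_H(\delta)$ be the class of models satisfying both conditions with $h_k\ge\delta$ for all $k\in\SH$. Define $\Theta_R(\delta)$ likewise by $r_k\ge\delta$ for all $k\in\SR$. On $\Theta_H(\delta)$ we necessarily have $|\SH|\le K^4/\delta^2$, but $\SR$ may contain all $p$ predictors, so the coefficients need not be estimable. The next proposition explains why $\SH$ can still be found.

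\begin{proposition}\label{p:collapse}
Under Conditions \ref{c:bound} and \ref{c:gauss}, $(y,x_T)$ follows a model of the form \eqref{eq:model} for every $T\subset\{1,\ldots,p\}$, with the same weights and intercepts. Mark its parameters by a superscript $(T)$.
\begin{itemize}
\item If $T\supset\SH$, there is $\zeta\in[1,K^3]$ such that $h_k^{(T)}=h_k/\zeta$ for all $k\in T$.
\item If $T\supset\SR$, then $r_k^{(T)}=r_k$ for all $k\in T$.
\end{itemize}
\end{proposition}

\subsection{Screening, Projection and Moment Fitting}\label{sec:method}

Let $B$ be the $p\times m$ matrix with columns $\sqrt{\pi_j}\,b_j$, and put $U=\Sigma B$ and $M=UU\trans$. Under Condition \ref{c:gauss}, $\mathrm{cov}\{y^2,(w\trans x)^2\}=2\sum_j\pi_j(w\trans\Sigma b_j)^2$. Hence, for two independent observations $(y,x)$ and $(y',x')$,
\begin{equation}\label{eq:Z}
Z=\tfrac12(y^2-y'^2)\,xx\trans\quad\text{satisfies}\quad \E Z=M.
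\end{equation}
We write $\bar Z$ for the average of $Z$ over disjoint pairs in a given subsample. A \textit{median of means} will always use $\lceil40\log(np)\rceil$ blocks of equal size.

We also need a fit in low dimension. Put $N=4m-2$ and define polynomials $H_\ell$ by
\[
\exp(at+vt^2/2)=\sum_{\ell\ge0}H_\ell(a,v)\,t^\ell/\ell!.
\]
Suppose that $y$ given $z\in\R^d$ is a mixture of the laws $N(a+z\trans g,v)$, where $(a,g,v)$ has a distribution $G$ with at most $m$ atoms in
$\Xi_d=[-K,K]\times[-K^2,K^2]^d\times[K^{-2},K^4]$. In multi-index notation,
\begin{equation}\label{eq:poly}
\E(y^i\mid z)=\sum_{|\gamma|\le i}\frac{i!}{\gamma!\,(i-|\gamma|)!}\,\mu_{i-|\gamma|,\gamma}(G)\,z^\gamma,\qquad
\mu_{\ell,\gamma}(G)=\int H_\ell(a,v)g^\gamma\,dG.
\end{equation}
Least squares regression of $y^i$ on the monomials of degree at most $i$, for $i=0,\ldots,N$, gives estimates $\widehat\mu_{\ell,\gamma}$; compare \citet{chaganty13}. The \textit{moment fit} $\widehat G$ is any minimizer of
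$\max_{\ell+|\gamma|\le N}|\widehat\mu_{\ell,\gamma}-\mu_{\ell,\gamma}(G')|$
among distributions $G'$ with at most $m$ atoms in $\Xi_d$ whose weights and coordinates are multiples of $1/n$.

Given a tuning parameter $\delta\in(0,1]$, set
\[
\tau=\delta/(4K^2),\qquad \bar s=K^4/\tau^2,\qquad t_*=\lceil3K^2\log(K^3/\delta)\rceil .
\]
Divide the sample into four equal parts, and the second part into $t_*$ equal batches, discarding remainders.

\medskip\noindent\textit{Step 1 (screening).}
From the first part compute the average $\widehat\Sigma$ of $xx\trans$, and the median of means $\widehat M_{kk}$ of $Z_{kk}$. Start from $T_0=\emptyset$. For $t=0,\ldots,t_*-1$, with $T=T_t$, let
\[
\mathcal C_t=\big\{k\notin T:\ \widehat M_{kk}\ge\tau^2/2\ \text{ or }\ \|\widehat\Sigma_{Tk}\|\ge\tau/(2K^3)\big\},\qquad
\widehat w_k=e_k-\widehat\Sigma_{TT}^{-1}\widehat\Sigma_{Tk}.
\]
Here $e_k$ is the $k$th coordinate vector, and vectors indexed by $T$ are padded with zeros. With $\bar Z$ from batch $t+1$, put
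\[
T_{t+1}=T_t\cup\{k\in\mathcal C_t:\ \widehat w_k\trans\bar Z\widehat w_k\ge2\tau^2\}.
\]

\noindent\textit{Step 2 (projection).}
Let $T=T_{t_*}$ and $d=\min(m,|T|)$. From the third part compute $\bar Z_{TT}$ and the average $\widetilde\Sigma$ of $x_Tx_T\trans$. Let the columns of $V$ be orthonormal eigenvectors for the $d$ largest eigenvalues of $\widehat\Gamma=\widetilde\Sigma^{-1}\bar Z_{TT}\widetilde\Sigma^{-1}$.

\medskip\noindent\textit{Step 3 (fitting).}
From the fourth part compute the moment fit $\widehat G$ with $z=V\trans x_T$. For $k\in T$, let $\widehat h_k$ and $\widehat r_k$ be the standard deviation and the root mean square of $(Vg)_k/\sqrt v$ under $\widehat G$. Return
\[
\hSH=\{k\in T:\widehat h_k\ge\delta/(2K^3)\},\qquad \hSR=\{k\in T:\widehat r_k\ge\delta/(2K^3)\}.
\]

Both sets are declared empty if $T_{t_*}$ is empty, if some $|T_t|$ exceeds $\bar s$, or if a required quantity is undefined. Step 1 combines diagonal thresholding \citep{johnstone09} with forward regression \citep[see][]{das11}. The short lists $\mathcal C_t$ ensure that the batches do not each incur a factor $\log p$. Projecting before matching moments follows \citet{doss23}.

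\section{Asymptotic Properties}\label{sec:theory}

The first two theorems hold for all $n$ and $p$, with constants that depend on neither. Together they are our main result. All proofs are in the Supplementary Materials.

\begin{theorem}[Uniform Recovery]\label{t:upper}
For every $\alpha\in(0,1)$ there is $C_0=C_0(m,K,\alpha)$ such that, whenever $C_0\delta_{n,p}\le\delta\le1$, the procedure of Section \ref{sec:method} satisfies
\[
\sup_{\Theta_H(\delta)}P(\hSH\ne\SH)\le\alpha,\qquad
\sup_{\Theta_R(\delta)}P(\hSR\ne\SR)\le\alpha .
\]
\end{theorem}

\begin{theorem}[Lower Bound]\label{t:lower}
There is $c_0=c_0(m)>0$ such that, whenever $0<\delta\le c_0\min(1,\delta_{n,p})$, every estimator $\widetilde{\mathcal S}$ satisfies
\[
\sup_{\Theta_H(\delta)\cap\Theta_R(\delta)}P(\widetilde{\mathcal S}\ne\SH)\ge1/4 .
\]
This remains true when the supremum is restricted to $\Sigma=I_p$ and $|\SR|\le1$.
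\end{theorem}

The procedure does not depend on $\alpha$, so it is uniformly selection consistent when $\delta/\delta_{n,p}\to\infty$. For signals of fixed size this allows $\log p=o(n)$. As long as $\log p\le n^{1-2/(2m-1)}$, the threshold has the same order as for two predictors.

The first term of the lower bound comes from the following fact. Adding a constant to all the $v$ coordinates turns it into a statement about two normal mixtures.

\begin{proposition}\label{p:match}
For every $m\ge2$ there are distributions $G_0,G_1$ of $(a,v)\in\R^2$, each with $m$ atoms, such that $v=0$ under $G_0$, $v$ is not constant under $G_1$, and
\[
\int H_\ell\,dG_0=\int H_\ell\,dG_1\qquad(\ell=0,\ldots,4m-3).
\]
\end{proposition}

Since $4m-2$ moments identify any $m$-component normal mixture, this is the largest possible agreement. Requiring one of the mixtures to have equal variances does not reduce it.

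We next replace normality of the design by a bound on the number of relevant predictors. Taking $s=p$ covers fixed dimension.

\begin{condition}\label{c:general}
For fixed constants $s$ and $L$, with $s$ known, $|\SR|\le s$ and $\max_k\E|x_k|^{4N}\le L$. For every $|T|\le2s$, the second-moment matrix of the monomials in $x_T$ of degree at most $N$ has smallest eigenvalue at least $1/L$.
\end{condition}

Here we use a simpler procedure. On half of the sample, solve the normal equations for the regression of $y^2$ on the monomials in $x_T$ of degree at most two, with each moment replaced by its median of means. Let $\widehat c_k(T)$ be the coefficient of $x_k^2$, taken as zero if the system is singular. Let $\hSR$ be a set $S$ with $|S|\le s$ such that
\begin{equation}\label{eq:stable}
\{k\in T:\widehat c_k(T)\ge\delta^2/(2K^2)\}=S\quad\text{for all }T\supset S\text{ with }|T|\le2s,
\end{equation}
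or the empty set if there is none. On the other half, compute the moment fit with $z=x_{\hSR}$. All parameters are estimated by plugging in this fit, with zero slopes outside $\hSR$.

\begin{theorem}[General Designs]\label{t:general}
Assume Conditions \ref{c:bound} and \ref{c:general}.
\begin{itemize}
\item[(i)] For every $\alpha\in(0,1)$ there are $C_0,C_1$, depending only on $(m,K,s,L,\alpha)$, with the following property. If $C_0\{\log(np)/n\}^{1/4}\le\delta\le1$ and $r_k\ge\delta$ on $\SR$, then with probability at least $1-\alpha$,
\[
\hSR=\SR,\qquad \max_k|\widehat h_k-h_k|\le C_1n^{-1/(4m-2)},\qquad
\max_k|\widehat h_k^{\rm raw}-h_k^{\rm raw}|\le C_1n^{-1/4}.
\]
\item[(ii)] Let $p$ and the model be fixed, with $m$ distinct components of positive weight. Let $\delta\to0$ and $\delta(n/\log n)^{1/4}\to\infty$. After relabeling, the estimates of $(\pi_j,a_j,b_j,\sigma_j)$ are $\sqrt n$-consistent. With probability tending to one, thresholding at $\delta$ the absolute values of the estimated effects
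\[
\beta_{0k}=m^{-1}\sum_j\phi_{kj},\qquad \beta_{jk}=\phi_{kj}-\beta_{0k},
\]
and of their analogues for the intercept, recovers exactly which effects are nonzero.
\end{itemize}
\end{theorem}

Since $\{\log(np)/n\}^{1/4}=O(\delta_{n,p})$, part (i) shows that $\{k:\widehat h_k\ge\delta/2\}$ recovers $\SH$ when all nonzero $r_k$ and $h_k$ are at least $\delta$, and $\delta$ is a large multiple of $\delta_{n,p}$. Part (ii) gives both conclusions of Theorem 2 of \citet{li22}, without an initial estimator or a choice among local maximizers.

The results also separate the two definitions of heterogeneity considered in that paper. Once the relevant predictors are detectable, unscaled heterogeneity of size $h$ is found with $O(h^{-4})$ observations for every $m$. Scaled heterogeneity of size $h$ requires order $h^{-(4m-2)}$ observations in the worst case. The models that prove this last bound have exactly $m$ components, fixed positive weights and one strongly relevant predictor, and they work for any design.

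\section{Computation}

In the range of Theorem \ref{t:upper}, $\bar s=O(n^{1/3})$ and $t_*=O(\log n)$. Step 1 uses only the rows of $\widehat\Sigma$ indexed by selected predictors, so Steps 1 and 2 take $p\,n^{O(1)}$ arithmetic operations. Step 3 searches a grid of $O(n^{m(m+3)})$ points, whatever the value of $p$. For fixed $m$, the total cost is therefore linear in $p$ and polynomial in $n$. The procedure of Theorem \ref{t:general} examines $O(p^{2s})$ subsets. The grid search establishes polynomial time, but we do not propose it as a practical implementation.

\section{Discussion}

We have found the minimal signal strength for locating scaled sources of heterogeneity. It has one term for the search over predictors, and one for deciding whether the component variances are equal. Under a Gaussian design, dense common effects add nothing to its order.

The results have several limits. They concern moment estimators, and we do not know whether the adaptive lasso of \citet{li22} attains the threshold. They use a known bound on the parameters, and the constants have not been optimized. The threshold is a worst case, and weaker signals may be detectable when clusters are well separated. The full pattern of effects is recovered only pointwise, since its definition through an unweighted mean changes when a component is split in two. Finally, Condition \ref{c:general} excludes predictors with few distinct values, such as binary ones, which the earlier pointwise theorem can cover. Finding the threshold for such designs is a natural next problem.

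\section*{Supplementary Materials}
\appendix

\section{Proofs of the Main Theorems}

Throughout, $C$ and $c$ are positive constants that may change from line to line. In upper bounds they depend only on $m,K,\alpha$, and on $s,L$ where these appear. We write $\varphi(\cdot;a,v)$ for the normal density with mean $a$ and variance $v$.

\subsection{Preliminaries}

We use three standard bounds for samples of size $n'$.
\begin{itemize}
\item[(F1)] A median of means with $k\le n'/2$ blocks has error at most $C\,\mathrm{sd}\sqrt{k/n'}$ with probability at least $1-e^{-k/8}$, where sd is the standard deviation of one observation. This follows from the inequalities of Chebyshev and Hoeffding.
\item[(F2)] Under Condition \ref{c:gauss}, for fixed $T$ and $|T|+u\le n'$, the average of $x_Tx_T\trans$ is within $C\sqrt{(|T|+u)/n'}$ of $\Sigma_{TT}$ in spectral norm with probability at least $1-2e^{-u}$ \citep[Theorem 4.6.1]{vershynin18}.
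\item[(F3)] The average of independent centered variables $X_i$ with $\E\exp(|X_i/D|^{1/2})\le2$ is at most $CD(\sqrt{u/n'}+u^2/n')$ in absolute value with probability at least $1-2e^{-u}$ \citep[Theorem 3.1]{kc22}.
\end{itemize}
Under Conditions \ref{c:bound} and \ref{c:gauss}, $y$ and $w\trans x$ are sub-Gaussian. Hence (F3) applies to $w\trans(Z-M)w$ with $D=C\|w\|^2$.

Put $\Delta(G,G')=\max_{\ell+|\gamma|\le N}|\mu_{\ell,\gamma}(G)-\mu_{\ell,\gamma}(G')|$. The following inequality is proved in Section \ref{app:moment}.

\begin{proposition}\label{p:moment}
Any two distributions $G,G'$ with at most $m$ atoms in $\Xi_d$ have a coupling such that
\[
\E\big\{|a-a'|^{4m-2}+\|g-g'\|^{2m-1}+|v-v'|^{2m-1}\big\}\le C(m,K,d)\,\Delta(G,G').
\]
\end{proposition}

\begin{lemma}\label{l:fit}
In the setting of \eqref{eq:poly}, let $d$ be bounded and let $z$ satisfy the moment and eigenvalue bounds of Condition \ref{c:general}. With probability at least $1-\alpha/4$, the moment fit from at least $\lfloor n/4\rfloor$ observations has $\Delta(\widehat G,G)\le Cn^{-1/2}$. On this event $G$ and $\widehat G$ have a coupling with
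\[
\big(\E\|g/\sqrt v-g'/\sqrt{v'}\|^2\big)^{1/2}\le Cn^{-1/(4m-2)}.
\]
\end{lemma}

\begin{proof}
Since $\Delta$ is bounded, we may take $n$ large. The entries of the normal equations are averages of variables with bounded variance, and the population matrices have bounded inverses. Chebyshev's inequality gives $\max|\widehat\mu_{\ell,\gamma}-\mu_{\ell,\gamma}(G)|\le Cn^{-1/2}$ with the stated probability. Some grid point $G'$ has $\Delta(G',G)\le C/n$, so the minimizing property gives the first claim. The second follows from Proposition \ref{p:moment}, Jensen's inequality and the Lipschitz continuity of $g/\sqrt v$ on $\Xi_d$.
\end{proof}

Under Condition \ref{c:gauss}, let
\[
\Lambda^T=\mathrm{cov}(x\mid x_T)=\Sigma-\Sigma_{\cdot T}\Sigma_{TT}^{-1}\Sigma_{T\cdot}.
\]
Its rows and columns in $T$ vanish. Its $T^c$ block is the inverse of $(\Sigma^{-1})_{T^cT^c}$, so that block and its principal submatrices have eigenvalues in $[K^{-1},K]$.

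\begin{proof}[Proof of Proposition \ref{p:collapse}]
Gaussian conditioning within each cluster gives a model of the form \eqref{eq:model} with
\[
b_j^{(T)}=\Sigma_{TT}^{-1}(\Sigma b_j)_T,\qquad (\sigma_j^{(T)})^2=\sigma_j^2+b_j\trans\Lambda^Tb_j .
\]
Suppose $T\supset\SH$, and consider only clusters of positive weight. Their vectors $\phi_j$ agree outside $T$. Let $\phi_0$ equal this common value outside $T$, and zero on $T$. Then $\|\phi_0\|\le K^2$, so $\zeta=(1+\phi_0\trans\Lambda^T\phi_0)^{1/2}$ lies in $[1,K^3]$. Moreover,
\[
\sigma_j^{(T)}=\zeta\sigma_j,\qquad
\phi_j^{(T)}=\zeta^{-1}\{(\phi_j)_T+\Sigma_{TT}^{-1}(\Sigma\phi_0)_T\}.
\]
The shift does not depend on $j$, so $h_k^{(T)}=h_k/\zeta$. If $T\supset\SR$, then $\phi_0=0$.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}}

For a matrix $D$, let $D_k$ denote its $k$th row. For $k\notin T$, define
\[
w_k=e_k-\Sigma_{TT}^{-1}\Sigma_{Tk},\qquad q_k(T)=\|U\trans w_k\|=\|(\Lambda^TB)_k\|.
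\]
The first step is deterministic.

\begin{lemma}\label{l:forward}
Let $T_0=\emptyset$ and $T_{i+1}=T_i\cup A_i$, and suppose that for all $i<t$,
\begin{equation}\label{eq:sandwich}
\{k\notin T_i:q_k(T_i)\ge2\tau\}\subset A_i\subset\{k\notin T_i:q_k(T_i)\ge\tau\}.
\end{equation}
Then $|T_t|\le\bar s$. If $t=t_*$, then $T_t\supset\SH$ on $\Theta_H(\delta)$, and $T_t\supset\SR$ on $\Theta_R(\delta)$.
\end{lemma}

\begin{proof}
Put $\cE_D(T)=\mathrm{tr}(D\trans\Lambda^TD)\ge0$. For $A$ disjoint from $T$ and $\Lambda=\Lambda^T$, we have $\Lambda^{T\cup A}=\Lambda-\Lambda_{\cdot A}\Lambda_{AA}^{-1}\Lambda_{A\cdot}$. Therefore
\begin{equation}\label{eq:gain}
\cE_D(T)-\cE_D(T\cup A)\ge K^{-1}\sum_{k\in A}\|(\Lambda D)_k\|^2 .
\end{equation}
Take $D=B$ and sum over the rounds. This gives $|T_t|\tau^2/K\le\cE_B(\emptyset)\le K^3$, the first claim.

For $S=\SH$, let $Q$ be the orthogonal projection in $\R^m$ onto the complement of the vector $(\sqrt{\pi_j}\,\sigma_j)_j$. For $S=\SR$, let $Q=I_m$. Put $\Psi=BQ$. In the first case $\|\Psi_k\|^2=\min_c\sum_j\pi_j\sigma_j^2(\phi_{kj}-c)^2$, and in the second $\|\Psi_k\|^2=\sum_j\pi_j\sigma_j^2\phi_{kj}^2$. In both cases $\Psi_k=0$ outside $S$ and $\|\Psi_k\|\ge\delta/K$ on $S$.

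Fix a round $i$, and write $\Lambda=\Lambda^{T_i}$ and $\cM=S\setminus T_i$. The rows of $\Lambda\Psi$ indexed by $\cM$ form the matrix $\Lambda_{\cM\cM}\Psi_\cM$, and $\cE_\Psi(T_i)=\mathrm{tr}(\Psi_\cM\trans\Lambda_{\cM\cM}\Psi_\cM)$. Hence
\begin{equation}\label{eq:missed}
\sum_{k\in\cM}\|(\Lambda\Psi)_k\|^2\ge K^{-1}\cE_\Psi(T_i)\ge K^{-2}\|\Psi_\cM\|_F^2\ge|\cM|\,\delta^2/K^4=16|\cM|\tau^2 .
\end{equation}
For $k\in\cM\setminus A_i$ we have $\|(\Lambda\Psi)_k\|\le q_k(T_i)<2\tau$. Such indices contribute at most one quarter of the sum in \eqref{eq:missed}. By \eqref{eq:gain},
\[
\cE_\Psi(T_{i+1})\le\{1-3/(4K^2)\}\,\cE_\Psi(T_i).
\]
Thus $\cE_\Psi(T_{t_*})\le K^3(\delta/K^3)^{9/4}<\delta^2/K^3$. Applying \eqref{eq:missed} at $T_{t_*}$ shows that $S\setminus T_{t_*}$ is empty.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
We first choose a small $\kappa>0$ and then a large $C_0$. The constants $C$ depend on neither. Since $m\ge2$, the assumption on $\delta$ implies
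\begin{equation}\label{eq:n}
n\ge C_0^6\delta^{-6},\qquad \log(np)/n\le C\delta^4/C_0^4 .
\end{equation}

\textit{First part of the sample.} Apply (F1) to each $Z_{kk}$. Apply (F2) with $u=(\bar s+1)\log(np)$ to each of the at most $p^{\bar s+1}$ nonempty sets of size at most $\bar s+1$. By \eqref{eq:n}, the errors are at most $C\delta^2/C_0^2$ and $C\delta/C_0^2$, respectively. So with probability at least $1-3/n\ge1-\alpha/4$,
\begin{equation}\label{eq:first}
\max_k|\widehat M_{kk}-\|U_k\|^2|\le\kappa\tau^2,\qquad
\max_{|A|\le\bar s+1}\|\widehat\Sigma_{AA}-\Sigma_{AA}\|\le\kappa\tau .
\end{equation}
We work on this event.

\textit{Screening.} Suppose that \eqref{eq:sandwich} held in the rounds before $t$. Then $T=T_t$ has size at most $\bar s$ by Lemma \ref{l:forward}. Since $\|U\|_F\le K^2$,
\[
q_k(T)\le\|U_k\|+K^3\|\Sigma_{Tk}\|.
\]
By \eqref{eq:first}, every $k\notin T$ with $q_k(T)\ge2\tau$ therefore belongs to $\mathcal C_t$. Conversely, each $k\in\mathcal C_t$ has $\|U_k\|\ge\tau/2$ or $\|\Sigma_{Tk}\|\ge\tau/(4K^3)$. As $\sum_k\|U_k\|^2\le K^4$ and $\sum_k\|\Sigma_{Tk}\|^2\le K^2\bar s$, we obtain $|\mathcal C_t|\le C\delta^{-4}$. Also, \eqref{eq:first} gives $\|\widehat w_k-w_k\|\le C\kappa\tau$, so that
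\begin{equation}\label{eq:what}
\|\widehat w_k\|\le C,\qquad |(\widehat w_k\trans M\widehat w_k)^{1/2}-q_k(T)|\le C\kappa\tau .
\end{equation}

Batch $t+1$ is independent of $\mathcal C_t$ and of the $\widehat w_k$, and it contains at least $cn/t_*$ pairs. Apply (F3) with $u=C\log(e/\delta)$. With conditional probability at least $1-\alpha/(4t_*)$,
\[
\max_{k\in\mathcal C_t}|\widehat w_k\trans(\bar Z-M)\widehat w_k|
\le C\Big\{\frac{\log(e/\delta)}{\sqrt n}+\frac{\log^3(e/\delta)}{n}\Big\}
\le\frac{C\delta^2}{C_0^3}\le\kappa\tau^2 .
\]
Together with \eqref{eq:what}, this gives \eqref{eq:sandwich} in round $t$ when $\kappa$ is small. By induction, the conclusions of Lemma \ref{l:forward} hold for $T=T_{t_*}$, outside a further event of probability $\alpha/4$. If $T$ is empty, the empty output is then correct. Assume from now on that it is not.

\textit{Projection.} Condition on the first two parts, and let
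\[
\Gamma=\Sigma_{TT}^{-1}M_{TT}\Sigma_{TT}^{-1}=\sum_j\pi_jb_j^{(T)}(b_j^{(T)})\trans .
\]
Use (F2), and use (F3) on a $1/4$-net of the unit sphere of $\R^T$ with at most $9^{|T|}$ points, both with $u=C\bar s$. With probability at least $1-\alpha/4$,
\[
\|\widehat\Gamma-\Gamma\|\le C\big(\sqrt{\bar s/n}+\bar s^2/n\big)\le C\delta^2/C_0^3\le\kappa\delta^2 .
\]
Let $\Pi=I-VV\trans$. If $|T|\le m$, then $\Pi=0$. Otherwise, since $\Gamma$ has rank at most $m$, Weyl's inequality bounds the $(m+1)$th largest eigenvalue of $\widehat\Gamma$ by $\kappa\delta^2$. In both cases $\|\Pi\Gamma\Pi\|\le2\kappa\delta^2$, and hence
\begin{equation}\label{eq:resid}
\sum_j\pi_j\|\Pi b_j^{(T)}\|^2=\mathrm{tr}(\Pi\Gamma\Pi)\le2m\kappa\delta^2 .
\end{equation}

Now condition on $V$ too. For a fresh observation, $y$ given $z=V\trans x_T$ and $J=j$ is normal with mean $a_j+z\trans g_j$ and variance $v_j=(\sigma_j^{(T)})^2+\eta_j^2$. Here $g_j$ attains
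\[
\eta_j=\min_g\|\Sigma_{TT}^{1/2}(b_j^{(T)}-Vg)\|\le\sqrt K\,\|\Pi b_j^{(T)}\| .
\]
We have $\|g_j\|^2\le Kb_j\trans\Sigma b_j\le K^4$ and $K^{-2}\le v_j\le K^2+K^3$, so $(a_j,g_j,v_j)\in\Xi_d$. Moreover, $\|Vg_j-b_j^{(T)}\|\le\sqrt K\eta_j$ and $0\le\sqrt{v_j}-\sigma_j^{(T)}\le\eta_j$. Thus \eqref{eq:resid} gives
\begin{equation}\label{eq:bias}
\sum_j\pi_j\|Vg_j/\sqrt{v_j}-\phi_j^{(T)}\|^2\le C\kappa\delta^2 .
\end{equation}

\textit{Fitting.} The vector $z$ is centered normal, has dimension at most $m$, and has covariance eigenvalues in $[K^{-1},K]$. Its moments are bounded and its density is bounded below on the unit ball, so Lemma \ref{l:fit} applies. The standard deviation and the root mean square are $1$-Lipschitz in $L_2$. Combining the lemma with \eqref{eq:bias}, we get, outside a further event of probability $\alpha/4$,
\[
\max_{k\in T}\max\big\{|\widehat h_k-h_k^{(T)}|,\ |\widehat r_k-r_k^{(T)}|\big\}
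\le C\sqrt\kappa\,\delta+C\delta/C_0<\delta/(2K^3).
\]
On $\Theta_H(\delta)$ we have $T\supset\SH$. By Proposition \ref{p:collapse}, $h_k^{(T)}\ge\delta/K^3$ on $\SH$ and $h_k^{(T)}=0$ on $T\setminus\SH$. Hence $\hSH=\SH$. The same argument gives $\hSR=\SR$ on $\Theta_R(\delta)$.
\end{proof}

\subsection{Proof of Proposition \ref{p:match}}

\begin{proof}
We start from a quadrature rule for the normal law with one simple node and $m-1$ triple nodes. Such rules are classical \citep{barrow78,milovanovic01}, and we include the short derivation. We then open each triple node into a pair of components.

For $c\in\R^m$, let $\Omega(u)=(u-c_1)^2\prod_{j=2}^m(u-c_j)^4$. The quantity $\E\Omega(\varepsilon)$ is the squared $L_2$ norm of a monic polynomial of fixed degree with roots $c_j$. It tends to infinity with $\|c\|$, and so has a minimizer, which we fix. Its coordinates are distinct. Indeed, if two factors with exponents $k$ and $l$ had the same root $c_j$, we could put $w=u-c_j$ and replace their product by
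\[
(w-l\eta)^k(w+k\eta)^l=w^{k+l}-\tfrac12kl(k+l)\eta^2w^{k+l-2}+O(\eta^3),
\]
where the remainder is coefficientwise. All exponents in $\Omega$ are even, so this would lower the expectation for small $\eta\ne0$.

Stationarity gives $\E\{\Omega(\varepsilon)/(\varepsilon-c_j)\}=0$ for each $j$. The polynomials $\prod_{i\ne j}(u-c_i)$ span those of degree at most $m-1$. Hence $W(u)=(u-c_1)\prod_{j\ge2}(u-c_j)^3$, which has degree $3m-2$, is orthogonal to all of them. A polynomial $P$ of degree at most $4m-3$ therefore has the same expectation as its remainder modulo $W$. By Hermite interpolation, there are constants such that, for all such $P$,
\begin{equation}\label{eq:quad}
\E P(\varepsilon)=A_1P(c_1)+\sum_{j=2}^m\{A_jP(c_j)+B_jP'(c_j)+D_jP''(c_j)\}.
\end{equation}
Taking $P=\Omega/(u-c_j)^2$ shows that $A_1>0$ and that $D_j>0$ for $j\ge2$.

Now let the $4m-2$ numbers $A_j,c_j$ $(j\ge1)$ and $B_j,D_j$ $(j\ge2)$ vary, and define
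\[
F_\eta(t)=A_1e^{c_1t}+\sum_{j=2}^me^{c_jt}\Big[A_j+\frac{1-\exp\{-\eta(B_jt+D_jt^2)\}}{\eta}\Big].
\]
Its Taylor coefficients in $t$ are polynomials in $\eta$ and these numbers. At $\eta=0$ the bracket equals $A_j+B_jt+D_jt^2$, so \eqref{eq:quad} provides a solution of the $4m-2$ equations
\begin{equation}\label{eq:system}
F_\eta(t)=e^{t^2/2}+O(t^{4m-2}).
\end{equation}
At this solution, the partial derivatives of $F_0$ with respect to the unknowns are
\[
e^{c_1t},\ A_1te^{c_1t};\qquad e^{c_jt},\ te^{c_jt},\ t^2e^{c_jt},\ t(A_j+B_jt+D_jt^2)e^{c_jt}\quad(j\ge2).
\]
Since $A_1$ and the $D_j$ are nonzero and the nodes are distinct, these functions form a basis of the solutions of $\Omega(d/dt)f=0$. This differential equation has order $4m-2$, so a solution is determined by its first $4m-2$ Taylor coefficients. The Jacobian of \eqref{eq:system} is therefore invertible.

By the implicit function theorem, \eqref{eq:system} has a nearby solution for every small $\eta>0$. Fix $\eta$ so small that $A_1$, $D_j$ and $A_j+1/\eta$ are positive, the $c_j$ are distinct, and the $c_j-\eta B_j$ are distinct. Rearranging gives
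\[
A_1e^{c_1t}+\sum_{j=2}^m(A_j+\eta^{-1})e^{c_jt}
=e^{t^2/2}+\eta^{-1}\sum_{j=2}^me^{(c_j-\eta B_j)t-\eta D_jt^2}+O(t^{4m-2}).
\]
Divide by the common value at $t=0$. The left side becomes $\int e^{at+vt^2/2}dG_0$, where $G_0$ has atoms $(c_j,0)$. The right side defines $G_1$, with atoms $(0,1)$ and $(c_j-\eta B_j,-2\eta D_j)$ for $j\ge2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:lower}}

\begin{proof}
We construct a law $\mathbb P_0$ of the sample under which $\SH=\emptyset$, and an average $\mathbb P_1$ of laws under which $\SH\ne\emptyset$, with $\chi^2(\mathbb P_1\|\mathbb P_0)\le1$. Their total variation distance is then at most $1/2$. Hence $\mathbb P_0(\widetilde{\mathcal S}\ne\emptyset)+\mathbb P_1(\widetilde{\mathcal S}=\emptyset)\ge1/2$, which proves the theorem. We take $\Sigma=I_p$. By assumption $\delta\le c_0$, and at least one of two cases holds.

\textit{Case 1: $\delta\le2c_0n^{-1/N}$.} For $i=0,1$, draw $(a,v)$ from the distribution $G_i$ of Proposition \ref{p:match}, and let
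\[
y=\lambda a+x_1+(1+\lambda^2v)^{1/2}\varepsilon .
\]
For small $\lambda>0$, both models satisfy Condition \ref{c:bound}, with $\SR=\{1\}$ and $r_1\ge1/2$. For $i=0$, $\SH$ is empty. For $i=1$,
\[
h_1=\tfrac12\lambda^2\,\mathrm{sd}_{G_1}(v)+O(\lambda^4)\ge c_1\lambda^2 ,
\]
where $c_1>0$ depends only on $m$. Take $\lambda^2=\delta/c_1$. Both models then lie in $\Theta_H(\delta)\cap\Theta_R(\delta)$ if $c_0$ is small.

The variable $y-x_1$ is independent of $x$, with density $f_i(u)=\int\varphi(u;\lambda a,1+\lambda^2v)\,dG_i$. Taking Fourier transforms shows that
\[
\partial_\lambda^\ell\varphi(u;\lambda a,1+\lambda^2v)\big|_{\lambda=0}=H_\ell(a,v)(-\partial_u)^\ell\varphi(u;0,1).
\]
So the derivatives of $f_1-f_0$ in $\lambda$ of order less than $N$ vanish at $\lambda=0$. For small $\lambda$, the $N$th derivative of each component density is that density times a polynomial in $u$ with bounded coefficients. Taylor's theorem gives $|f_1(u)-f_0(u)|\le C\lambda^Ne^{-0.4u^2}$. Also $f_0(u)\ge ce^{-0.6u^2}$. Hence $\chi^2(f_1\|f_0)\le C\lambda^{2N}\le C\delta^N$. For the whole sample, the divergence is at most $\exp\{C(2c_0)^N\}-1$, which is at most one for small $c_0$.

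\textit{Case 2: $\delta\le2c_0(\log p/n)^{1/4}$.} Under the null model, $y\sim N(0,1)$ is independent of $x$. The $k$th alternative has two clusters of equal weight, with zero intercepts, slopes $\pm\delta e_k$ and variance $1-\delta^2$. It has $\SR=\SH=\{k\}$ and $r_k=h_k\ge\delta$. Let $\mathbb P_1$ be the average of the $p$ sample laws.

The likelihood ratio $L_k$ of one observation depends only on $(y,x_k)$, and $\E_0(L_k\mid y)=1$. So $\E_0L_kL_l=1$ for $k\ne l$. Relative to independence, the likelihood ratios of two standard bivariate normal laws with correlations $\varrho$ and $\varrho'$ have inner product $(1-\varrho\varrho')^{-1}$. Averaging over $\varrho,\varrho'=\pm\delta$ gives $\E_0L_k^2=(1-\delta^4)^{-1}$. Thus, for small $c_0$,
\[
\chi^2(\mathbb P_1\|\mathbb P_0)=\frac{(1-\delta^4)^{-n}-1}{p}\le\frac{e^{2n\delta^4}}{p}\le1 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{t:general}}

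\begin{proof}
(i) The normal equations involve at most $Cp^4$ moments, each of a variable with bounded variance. By (F1), all their estimates have error at most $C\sqrt{\log(np)/n}\le C\delta^2/C_0^2$, with probability at least $1-C/n^5\ge1-\alpha/2$.

If $T\supset\SR$, then $\E(y^2\mid x)$ is a quadratic in $x_T$. Its coefficient of $x_k^2$ is $\|B_k\|^2$, which is zero outside $\SR$ and at least $\delta^2/K^2$ on $\SR$. By Condition \ref{c:general}, $|\widehat c_k(T)-\|B_k\|^2|<\delta^2/(2K^2)$ for all such $T$ of size at most $2s$, once $C_0$ is large. So $\SR$ satisfies \eqref{eq:stable}. If $S$ also does, taking $T=S\cup\SR$ gives $S=\SR$.

On this event, Lemma \ref{l:fit} applies with $z=x_{\SR}$ and gives the bound on $\widehat h_k$. For $k\in\SR$ we have $(h_k^{\rm raw})^2=\mu_{0,2e_k}-\mu_{0,e_k}^2$. This is estimated with error at most $C\Delta(\widehat G,G)\le Cn^{-1/2}$, and taking square roots gives the last bound.

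(ii) By the proof of (i), $P(\hSR=\SR)\to1$ and $\Delta(\widehat G,G)=O_p(n^{-1/2})$. Since $G$ has exactly $m$ atoms and $\widehat G$ has at most $m$, Proposition \ref{p:moment} shows that the atoms and weights of $\widehat G$ are consistent after relabeling.

Let $d=|\SR|$. For all $\xi\in\R^d$ outside finitely many hyperplanes, the points $(a_j,v_j+\xi\trans g_j)$ are distinct. Fix $d+1$ affinely independent such $\xi$. For each of them, map $\widehat G-G$ to the plane by $(a,g,v)\mapsto(a,v+\xi\trans g)$. With probability tending to one, the $j$th true and fitted atoms are at a fixed positive distance from all other atoms. Lemma \ref{l:split} and \eqref{eq:slice} below then give
\[
\widehat\pi_jH_\ell(\widehat a_j,\widehat v_j+\xi\trans\widehat g_j)-\pi_jH_\ell(a_j,v_j+\xi\trans g_j)=O_p(n^{-1/2})\qquad(\ell=0,1,2).
\]
Since $H_0=1$, $H_1=a$ and $H_2=a^2+v$, we obtain in turn the $\sqrt n$-consistency of $\widehat\pi_j$, $\widehat a_j$ and $\widehat v_j+\xi\trans\widehat g_j$. Affine independence gives that of $\widehat v_j$ and $\widehat g_j$. The effects are smooth functions of these parameters. The selection claim follows because $\delta\to0$ and $\sqrt n\,\delta\to\infty$.
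\end{proof}

\section{A Moment Inequality for Mixture Regression}\label{app:moment}

This section proves Proposition \ref{p:moment}. Related inverse bounds for mixtures without covariates appear in \citet{nguyen26} and \citet{cov26}. We give a full proof of the regression form that we need, with arbitrary weights. It uses the sign-change count of \citet{kalai10}, the Hilbert basis theorem as in \citet{belkin15}, and a tree of clusters as in \citet{heinrich18}.

For a finitely supported signed measure $\nu$ on the $(a,v)$ plane, put
\[
\mu_\ell(\nu)=\int H_\ell\,d\nu,\qquad |\nu|_k=\max_{0\le\ell\le k}|\mu_\ell(\nu)|,\qquad f_\nu(t)=\int e^{at+vt^2/2}\,d\nu .
\]
Distances in the plane are measured by the metric $\rho=|a-a'|+|v-v'|^{1/2}$. A translation by $(a_0,v_0)$ multiplies $f_\nu$ by $e^{a_0t+v_0t^2/2}$, so a bounded translation changes $|\nu|_k$ by at most a constant factor. The dilation $(a,v)\mapsto(\lambda a,\lambda^2v)$ multiplies distances by $\lambda$ and $\mu_\ell$ by $\lambda^\ell$.

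\begin{lemma}\label{l:sign}
A real linear combination of $k$ normal densities has at most $2k-2$ sign changes.
\end{lemma}

\begin{proof}
The case $k=1$ is clear. Pointwise limits cannot create sign changes, so we may assume that the weights $w_i$ are nonzero and that $v_1>\cdots>v_k$. By induction, the bounded function $\sum_{i<k}w_i\varphi(\cdot;a_i,v_i-v_k)$ has at most $2k-4$ sign changes. Add $w_k$ times the uniform density on a short interval around $a_k$. If the interval is short enough, the sum has constant sign on it, so at most two sign changes are added. Convolution with $\varphi(\cdot;0,v_k)$ does not increase their number \citep{karlin68}. Now let the interval shrink to a point.
\end{proof}

\begin{lemma}\label{l:split}
Fix a compact set $\mathcal K\subset\R^2$ and $c>0$. Let $\nu=\nu'+\nu''$ have at most $2m$ atoms, all in $\mathcal K$, and let the supports of $\nu'$ and $\nu''$ be at distance at least $c$. Then $|\nu'|_N\le C(m,\mathcal K,c)\,|\nu|_N$.
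\end{lemma}

\begin{proof}
Consider the vectors $(H_\ell(a_i,v_i))_{i\le2m}$, $\ell\ge0$, over the ring of real polynomials in $(a_i,v_i)_{i\le2m}$. This ring is Noetherian, so the module they generate is generated by those with $\ell\le N'$, for some $N'=N'(m)\ge N$. Consequently $|\mu_\ell(\nu)|\le C_\ell|\nu|_{N'}$ for every $\nu$ with at most $2m$ atoms in the unit ball. By dilation, if the atoms lie within $\lambda\le1$ of the origin, then
\begin{equation}\label{eq:noether}
|\mu_\ell(\nu)|\le C_\ell\,\lambda^{\ell-N'}|\nu|_{N'}\qquad(\ell>N').
\end{equation}

Suppose the lemma fails, so that there is a sequence with $|\nu_i'|_N>i|\nu_i|_N$. After a translation we may assume $v\ge1$ on $\mathcal K$. Along a subsequence, all atoms converge. Let $\theta_k=(a_k,v_k)$ be the distinct limits, and group the atoms by their limit to write $\nu_i=\sum_k\nu_{ik}$. By the separation assumption, $\nu_i'$ is eventually a sum of whole groups. Let $\widetilde\nu_{ik}$ be the translate of $\nu_{ik}$ by $-\theta_k$, and rescale the weights so that $\max_k|\widetilde\nu_{ik}|_{N'}=1$. Then $|\nu_i'|_N$ is bounded, so $|\nu_i|_N\to0$.

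By \eqref{eq:noether}, along a further subsequence the Taylor coefficients of $f_{\widetilde\nu_{ik}}$ converge to those of a polynomial $P_k$, and not all $P_k$ vanish. So every Taylor coefficient of $f_{\nu_i}$ converges to that of
\[
f(t)=\sum_kP_k(t)e^{a_kt+v_kt^2/2}.
\]
This function is not identically zero: among the terms with $P_k\ne0$, the one with the lexicographically largest $(v_k,a_k)$ dominates as $t\to\infty$. The functions $f_{\nu_i}$ and $f$ are the moment generating functions of
\[
F_i(u)=\int\varphi(u;a,v)\,d\nu_i\quad\text{and}\quad F(u)=\sum_kP_k(-\partial_u)\varphi(u;a_k,v_k).
\]
Hence $F\not\equiv0$, and every moment of $F_i$ converges to that of $F$.

By Lemma \ref{l:sign}, there is a polynomial $\omega_i$ of degree at most $N$, with coefficient vector of norm one, such that $\omega_iF_i\ge0$. We may assume $\omega_i\to\omega\ne0$. We have $\int\omega_iF_i\le C|\nu_i|_N\to0$. For each $\ell$, the Cauchy--Schwarz inequality gives
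\[
\Big(\int u^\ell\omega_iF_i\Big)^2\le\int\omega_iF_i\int u^{2\ell}\omega_iF_i\to0,
\]
because the last integral converges. So all moments of $\omega F$ vanish. This function has Gaussian tails, so its Fourier transform is entire, and is therefore zero. Since $F$ is continuous and $\omega\ne0$, we get $F\equiv0$, a contradiction.
\end{proof}

\begin{lemma}\label{l:tree}
Two distributions with at most $m$ atoms in a compact set $\mathcal K\subset\R^2$, and with difference $\nu$, have a coupling with $\E\rho^N\le C(m,\mathcal K)|\nu|_N$.
\end{lemma}

\begin{proof}
A set $A$ of between $2$ and $2m$ points, with diameter $D_A$, can be split into two nonempty parts at distance at least $D_A/(2m)$. Otherwise any two of its points would be joined by a path of length less than $D_A$. Start from the union of the two supports and split repeatedly. This gives a binary tree whose leaves are single points.

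For an internal node $A$, translate $\nu|_A$ so that a point of $A$ is at the origin, and dilate by $1/D_A$. Call the result $\nu_A$, and put $e(A)=D_A^N|\nu_A|_N$. At the root, $e(A)\le C|\nu|_N$, because $D_A$ is bounded. Let $A'$ be a child of $A$. By Lemma \ref{l:split} on the unit ball, the part $\nu'$ of $\nu_A$ that comes from $A'$ has $|\nu'|_N\le C|\nu_A|_N$. In particular, $D_A^N|\nu(A')|\le Ce(A)$. If $A'$ is internal, then $\nu_{A'}$ is obtained from $\nu'$ by a bounded translation and a dilation by $D_A/D_{A'}\ge1$, so $e(A')\le Ce(A)$. The tree has depth less than $2m$. Hence, for every parent $A$ and child $A'$,
\[
D_A^N|\nu(A')|\le C|\nu|_N .
\]

Build a coupling from the leaves upward, matching at each node as much of the remaining mass of the two distributions as possible. The mass left unmatched at $A'$ is $|\nu(A')|$. So the mass matched at its parent $A$ is at most $|\nu(A')|$, and it moves a distance at most $D_A$. Summing over the fewer than $2m$ internal nodes proves the lemma.
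\end{proof}

\begin{proof}[Proof of Proposition \ref{p:moment}]
The case $d=0$ is Lemma \ref{l:tree}. For $d\ge1$ and $\xi\in\R^d$, let $\nu_\xi$ be the image of $G-G'$ under $(a,g,v)\mapsto(a,v+\xi\trans g)$. The generating function gives
\[
H_\ell(a,v+\xi\trans g)=\sum_{i\le\ell/2}\frac{\ell!}{(\ell-2i)!\,i!\,2^i}H_{\ell-2i}(a,v)(\xi\trans g)^i .
\]
So, for $\xi$ in any bounded set,
\begin{equation}\label{eq:slice}
|\nu_\xi|_N\le C\Delta(G,G').
\end{equation}

Let $c=1/(6dm^2)$. We claim that some $\xi\in[-1,1]^d$ satisfies
\begin{equation}\label{eq:direction}
|v-v'+\xi\trans(g-g')|\ge c\,D,\qquad D=|v-v'|+\|g-g'\|_1,
\end{equation}
for every pair of points in the union of the supports. Draw $\xi$ uniformly. If $\|g-g'\|_1\le D/3$, the inequality always holds. Otherwise some coordinate of $g-g'$ exceeds $D/(3d)$ in absolute value. Conditioning on the other coordinates of $\xi$, we see that the inequality fails with probability at most $3dc=1/(2m^2)$. There are fewer than $2m^2$ pairs, which proves the claim.

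For this $\xi$, the map to the plane is injective on the union of the supports. The coupling of Lemma \ref{l:tree} thus lifts to a coupling of $G$ and $G'$. Since $N/2=2m-1$, \eqref{eq:slice} and \eqref{eq:direction} give the stated bound.
\end{proof}

\end{document}
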